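# Inverse min-max network problems between the $l_1$ and $l_\infty$ norms

Claude

*Autonomous unpublished manuscript*

**Abstract** The inverse min-max spanning tree problem and the inverse maximum capacity path problem are strongly polynomially solvable under weighted $l_1$ and $l_\infty$ norms. We show that they behave differently under the norms in between. For every fixed rational $r>1$, the path problem under the $l_r$ norm is NP-hard, even with unit costs, no bounds on the changes, and a given path consisting of one edge. It has a fully polynomial time approximation scheme, and under the exponential time hypothesis a polynomial dependence on $1/\varepsilon$ is necessary. The tree problem, with weights and bounds, can be solved in strongly polynomial time for $r=2$, and within a factor $1+\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$ for every fixed rational $r>1$.

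**Keywords** Inverse min-max network problem · $l_r$ norm · Least squares · NP-hardness · Closure problem · Approximation scheme

## 1 Introduction

An inverse optimization problem asks for the weight vector nearest to a given one under which a prescribed solution is optimal; see Heuberger (2004) for a survey. If the original problem has min-sum form, these weight vectors form a convex cone, so every norm leads to a convex program. For example, Hochbaum (2003) solves the inverse minimum spanning tree problem with convex costs. If the original problem has min-max form, they form a union of many cones, and the choice of norm may matter.

Yang and Zhang (2007) gave strongly polynomial algorithms for the inverse min-max spanning tree problem and the inverse maximum capacity path problem under weighted $l_1$ and $l_\infty$ norms with bound constraints. One method handles both problems. Once the new objective value is fixed, a cut problem remains, and only polynomially many values have to be tried. Later papers treat Hamming distances and partially prescribed trees (Liu and Yao, 2008; Tayyebi and Sepasian, 2020; Dong et al., 2026).

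In this paper we ask whether tractability at $r=1$ and $r=\infty$ extends to the $l_r$ norms in between. The question arises in the application proposed by Yang and Zhang, where true link capacities are estimated from designed capacities and an observed maximum capacity path. If the deviations are independent and Gaussian, the most likely capacities solve the inverse problem under a weighted $l_2$ norm.

Our main result is a negative answer for paths. For every fixed rational $r>1$, the inverse maximum capacity path problem under the unweighted $l_r$ norm is NP-hard, even if the path is a single edge (Theorem 2). All the difficulty lies in choosing one real number, the new capacity of that edge. It follows that finding the least $l_r$ change which brings *one* prescribed edge into a maximum spanning tree is NP-hard, and that the inverse min-max arborescence problem under the $l_r$ norm is NP-hard. We also give an approximation scheme for the path problem and a conditional lower bound on its dependence on the accuracy (Theorem 3). For spanning trees the answer is positive, exactly for $r=2$ and to polynomially many digits for the other fixed rational $r$ (Theorem 1).

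The closest earlier work is the following. Li et al. (2018) showed that one edge can be brought into a maximum spanning tree at least $l_r$ cost in polynomial time if weights may only decrease. Deaconu and Tayyebi (2020) report algorithms for the inverse maximum capacity path problem under sum-type distances, including weighted $l_r$ norms, both when the capacity of the path is preserved and when it is free. We have not had access to the details of that paper. Theorem 2 shows that in the free case, with real modified capacities and rational $r>1$, no algorithm is both exact and polynomial unless P = NP.

Our reduction passes through a bicriterion closure problem. Carstensen (1983) showed that parametric minimum cuts can have exponentially many breakpoints, which by itself does not imply hardness. Eppstein (2015) solved parametric and bicriterion closure problems for several classes of partial orders and left NP-hardness open. Lemma 4 establishes it for a concave bicriterion objective on orders of height two. Over general polyhedra, one concave square is known to cause NP-hardness (Pardalos and Vavasis, 1991; Matsui, 1996), and we borrow the use of geometrically growing coefficients from those proofs. Our treatment of trees adapts the scaling argument of Aissi et al. (2015, 2019) for linearly parametrized global cuts.

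Section 2 deals with spanning trees and Section 3 with paths. Section 4 contains concluding remarks.

## 2 Inverse min-max spanning tree problem under weighted $l_r$ norm with bound constraints

We first reduce both inverse problems to the choice of a level and a cut. We then show that in the tree problem one short list of cuts serves all levels.

### 2.1 The inverse problems with a fixed level

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes and $m\ge2$ edges. We are given rational weights $w$, rational costs $c^+,c^->0$, and bounds $b^+,b^-\ge0$ that are rational or infinite. Throughout, $r=1+\rho/\sigma$ with fixed positive integers $\rho,\sigma$, and implied constants may depend on $r$. Write $x_+=\max\{x,0\}$. The *cost* of a vector $w^*$ with $w-b^-\le w^*\le w+b^+$ is

$$\sum_{e\in E}\big[c^+(e)(w^*(e)-w(e))_++c^-(e)(w(e)-w^*(e))_+\big]^r ,$$

the $r$th power of its weighted $l_r$ deviation from $w$.

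In the *tree problem*, $w^*$ is feasible if a given spanning tree $T^*$ minimizes $w^*(T)=\max_{e\in T}w^*(e)$ over all spanning trees. In the *path problem*, $w^*$ is feasible if a given $s$-$t$ path $P^*$ maximizes $w^*(P)=\min_{e\in P}w^*(e)$ over all $s$-$t$ paths. In either problem, $\mathrm{OPT}$ denotes the least cost of a feasible vector.

For a real *level* $p$, the costs of moving an edge up or down to $p$ are

$$u_e(p)=\begin{cases}[c^+(e)(p-w(e))_+]^r,&p\le w(e)+b^+(e),\\+\infty,&\text{otherwise,}\end{cases}$$

$$d_e(p)=\begin{cases}[c^-(e)(w(e)-p)_+]^r,&p\ge w(e)-b^-(e),\\+\infty,&\text{otherwise.}\end{cases}$$

Both functions are convex. For $F\subseteq E$ put $u_F=\sum_{e\in F}u_e$ and $d_F=\sum_{e\in F}d_e$. The following reduction is that of Yang and Zhang (2007), restated for our costs.

**Lemma 1.** *In the tree problem, $\mathrm{OPT}$ is the minimum of $d_{T^*}(p)+u_K(p)$ over all levels $p$ and cuts $K$. In the path problem, it is the minimum of $u_{P^*}(p)+d_K(p)$ over all levels $p$ and $s$-$t$ cuts $K$. Each pair $(p,K)$ of finite value gives a feasible vector of that cost, and the minimum is attained with $\min w\le p\le\max w$.*

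**Proof:** Let $w^*$ be feasible for the tree problem and let $p=w^*(T^*)$. The edges with $w^*(e)<p$ contain no spanning tree, so $w^*\ge p$ on some cut $K$. The edges of $T^*$ with $w(e)>p$ have been lowered at least to $p$, and the edges of $K$ with $w(e)<p$ have been raised at least to $p$. These two sets are disjoint, so the cost is at least $d_{T^*}(p)+u_K(p)$.

Conversely, given a pair of finite value, set the weights in these two sets to $p$. Then $T^*$ has weight at most $p$, while every spanning tree meets $K$ and has weight at least $p$.

For paths, reverse the inequalities and use $s$-$t$ cuts. Finally, moving $p$ to the nearest point of $[\min w,\max w]$ increases no $u_e$ or $d_e$, and these functions are lower semicontinuous. □

### 2.2 A list of cuts for all levels

For $r=1$ the minimum cut value is concave between consecutive weights and bounds, so only these levels matter. For $r>1$ the best level is in general a stationary point that depends on the cut. We therefore enumerate cuts.

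We use the following theorem of Nagamochi et al. (1997). In a connected graph with positive capacities, there are $O(n^2)$ cuts of capacity less than $1.3$ times the minimum, and they can be listed in strongly polynomial time.

**Lemma 2.** *One can compute in strongly polynomial time a list $\mathcal K$ of $O(m^2n^2\log m)$ cuts such that, for every $p$ with $\min_K u_K(p)<\infty$, some member of $\mathcal K$ attains this minimum.*

**Proof:** Put $g_e=u_e^{1/r}$ and $\xi=1+1/(20r)$. Let $J=O(\log m)$ be the least integer with $\xi^J\ge20m$. Mark on the real line all values $w(e)$, all finite values $w(e)+b^+(e)$, and the solution of each equation

$$c^+(e)(p-w(e))=\xi^j c^+(f)(p-w(f)),\qquad e,f\in E,\quad |j|\le J,$$

that has exactly one solution. Call the marked points and the complementary open intervals *cells*. There are $O(m^2\log m)$ cells.

Fix a cell and a rational point $p_0$ in it. On this cell each $g_e$ is always zero, always finite and positive, or always infinite. For two edges of the second kind, the sign of $g_e-\xi^jg_f$ is constant for each $|j|\le J$. In particular, the order of the values $g_e$ is constant.

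Take a max-sum spanning tree for this order. Let $f$ be its smallest edge and $K_f$ the fundamental cut of $f$. Throughout the cell, every cut contains an edge with $g_e\ge g_f$, and all edges of $K_f$ have $g_e\le g_f$. If $g_f=\infty$, no cut has finite value. If $g_f=0$, it suffices to put $K_f$ in $\mathcal K$.

Otherwise let $\omega_e(p)=u_e(p)/u_f(p)$. The minimum cut value $\mu(p)$ under $\omega(p)$ lies in $[1,m]$. Let $\hat\omega_e(p)$ be the point of $[1/(20m),2m]$ nearest to $\omega_e(p)$. On the cell, $g_e/g_f$ stays in one interval $[\xi^j,\xi^{j+1}]$, or stays at most $\xi^{-J}$, or stays at least $\xi^J$. In the last two cases $\hat\omega_e$ is constant. Hence $\hat\omega_e$ varies on the cell by a factor of at most $\xi^r\le\exp(1/20)<1.052$.

Round $\hat\omega_e(p_0)$ to an adjacent integer power $y_e$ of $1.04$. After raising to the power $\sigma$, this takes $O(\log m)$ comparisons of rational numbers. Then $y_e$ is within a factor $1.1$ of $\hat\omega_e(p)$ for all $p$ in the cell.

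Let $K$ be a minimum cut under $\omega(p)$ for such a $p$, and let $K'$ be any cut. We have

$$\hat\omega_K(p)\le\mu(p)+\tfrac1{20}\le1.05\,\mu(p),\qquad \hat\omega_{K'}(p)\ge\min\{\omega_{K'}(p),2m\}\ge\mu(p).$$

Therefore $y(K)\le1.1^2\cdot1.05\,y(K')<1.3\,y(K')$. So it suffices to put in $\mathcal K$ the $O(n^2)$ cuts whose $y$-capacity is less than $1.3$ times the minimum. □

### 2.3 General inverse min-max spanning tree problem under weighted $l_r$ norm

By Lemmas 1 and 2, it remains to minimize the convex function $d_{T^*}+u_K$ for each $K\in\mathcal K$. Within $[\min w,\max w]$, this function is finite on a closed interval determined by the bounds. If all these intervals are empty, the problem is infeasible.

For $r=2$ the function is piecewise quadratic with breakpoints among the $w(e)$. We minimize each piece exactly in rational arithmetic.

For other $r$, the function has a Lipschitz constant of polynomial bit size on its interval and can be evaluated to $B$ bits in polynomial time. Ternary search therefore gives a rational level whose value is within $2^{-B}$ of the minimum, in time polynomial in $B$ and the input size. To turn this into a relative error, let $T^+$ be a min-max spanning tree under $w$. If $w(T^*)=w(T^+)$, we return $w$. Otherwise some weight must change by at least $(w(T^*)-w(T^+))/2$, which gives a positive lower bound on $\mathrm{OPT}$ of polynomial bit size. We have proved the following.

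**Theorem 1.** *The inverse min-max spanning tree problem with bound constraints can be solved in strongly polynomial time under the weighted $l_2$ norm. For every fixed rational $r>1$, one can find a feasible vector of cost at most $(1+\varepsilon)\mathrm{OPT}$, or detect infeasibility, in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Remark 1.* For integer $r$, a polynomial list of cuts can also be obtained from Aissi et al. (2015) by treating $p,p^2,\dots,p^r$ as separate parameters between consecutive weights and bounds. Lemma 2 covers fractional $r$ as well, and its exponents do not depend on $r$.

## 3 Inverse maximum capacity path problem under $l_r$ norm

We first show that it is hard to minimize a linear function minus the square of another over the closed sets of a digraph. We then realize this problem in the second-order terms of the cost of a path problem. The last subsection treats approximation.

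### 3.1 A closure problem with one squared term

A node set $S$ of a digraph $D=(U,A)$ is *closed* if no arc leaves it. Given integers $\alpha_v,\beta_v$ for $v\in U$, write $\alpha(S)$ and $\beta(S)$ for their sums over $S$, and put

$$q(S)=\alpha(S)-\beta(S)^2,\qquad q^*=\min\{q(S)\mid S\text{ closed}\}.$$

The empty set is closed, so $q^*\le0$.

Let $H$ be a graph on $\{1,\dots,k\}$ with independence number $\operatorname{ind}(H)$. Let $\chi_{ij}=1$ if $i<j$ and $ij$ is an edge of $H$, and $\chi_{ij}=0$ otherwise. Put $M_i=k4^i$. For $x,y\in\{0,1\}^k$, let $\Delta_i=x_i+y_i-1$ and

$$Q(x,y)=2\sum_iM_i^2\Delta_i^2-\Big(\sum_iM_i\Delta_i\Big)^2-\sum_ix_i+\sum_{i,j}\chi_{ij}x_i(1-y_j).$$

**Lemma 3.** $\min Q=-\operatorname{ind}(H)$.

**Proof:** Suppose $\Delta\ne0$, and let $j$ be the largest index with $\Delta_j\neq0$. Then $|\sum_iM_i\Delta_i|<\frac43M_j$. The first two terms of $Q$ together exceed $\frac29M_j^2>k$, so $Q>0$.

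If $\Delta=0$, then $Q$ is the number of edges inside $I=\{i\mid x_i=1\}$ minus $|I|$. Deleting one end of each such edge leaves an independent set, so $Q\ge-\operatorname{ind}(H)$. Equality holds when $I$ is a maximum independent set. □

Closure constraints can reward a product $x_iy_j$ but cannot penalize it. The factor $2$ in $Q$ is chosen so that, after one square is split off, no penalized product remains.

**Lemma 4.** *From $H$ one can construct in polynomial time a digraph $D$ with $O(k^2)$ nodes and arcs, and integers $\alpha_v,\beta_v,\gamma$ of absolute value $2^{O(k)}$, such that $q^*=-\gamma-\operatorname{ind}(H)$. The digraph has no directed path of two arcs. In particular, computing $q^*$ is NP-hard for such digraphs.*

**Proof:** Put $X=\sum_iM_ix_i$, $Y=\sum_iM_iy_i$, $W=\sum_iM_i$ and $\gamma=2\sum_iM_i^2-W^2$. We have

$$\Delta_i^2=1-x_i-y_i+2x_iy_i,$$

$$\Big(\sum_iM_i\Delta_i\Big)^2=(X-Y)^2+4XY-2W(X+Y)+W^2.$$

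On substitution the terms $4M_i^2x_iy_i$ cancel, and

$$\begin{aligned}Q={}&\gamma+\sum_i\Big(2M_i(W-M_i)-1+\sum_j\chi_{ij}\Big)x_i+\sum_i2M_i(W-M_i)\,y_i\\&-\sum_{i\ne j}(4M_iM_j+\chi_{ij})\,x_iy_j-(X-Y)^2.\end{aligned}\tag{1}$$

Let $D$ have nodes $a_i$, $a_i'$ and $a_{ij}$ $(i\ne j)$, with arcs from $a_{ij}$ to $a_i$ and to $a_j'$. The $\alpha$-values of these nodes are the coefficients of $x_i$, $y_i$ and $x_iy_j$ in the three sums in (1), signs included. Their $\beta$-values are $M_i$, $-M_i$ and $0$, respectively.

Let $x$ and $y$ record which of the nodes $a_i$ and $a_i'$ belong to a closed set $S$. Then $\beta(S)=X-Y$. The node $a_{ij}$ may belong to $S$ exactly when $x_iy_j=1$, and it is then best to include it, since its $\alpha$-value is negative. So the least value of $q(S)$ for these $x,y$ is $Q(x,y)-\gamma$. Now apply Lemma 3. □

### 3.2 Inverse maximum capacity path problem with unit costs and no bounds

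In this subsection $c^+=c^-=1$ and $b^+=b^-=\infty$. For the moment we allow parallel edges and one negative capacity. Our aim is that, after rescaling, the cut belonging to a closed set $S$ should cost nearly

$$z^2-2\beta(S)z+\alpha(S)=(z-\beta(S))^2+q(S)$$

at level $z$.

Take $D=(U,A)$, $\alpha$, $\beta$ and $\gamma$ from Lemma 4, and let $N_0=|U|+|A|$. Define

$$\eta=2^\sigma,\qquad\theta=\eta^{r-1}=2^\rho,\qquad R=\tfrac12r(r-1),$$

$$N=(1+\theta)^{\rho-1}N_0^{\rho},\qquad h=((1+\theta)N_0)^\sigma .$$

The integers $N\ge N_0$ and $h$ are polynomially bounded in $k$, and

$$h^{r-1}=N(1+\theta).\tag{2}$$

Put $\kappa=R\,[N(1+\theta/\eta)+h^{r-2}]$, which is rational by (2) and at least $R$. For $v\in U$, define rational numbers $\lambda_v,\mu_v$ by

$$R\theta(1-1/\eta)\lambda_v=\kappa\beta_v,\qquad R(\theta^2+\theta/\eta)\lambda_v^2+r\mu_v=\kappa\alpha_v.\tag{3}$$

Let $L=2+\sum_v(|\alpha_v|+2|\beta_v|)$. All these numbers have absolute value $2^{O(k)}$. Finally let $\delta=2^{-Ck}$, where the integer $C$ will be chosen below and depends only on $r$.

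A *link* is a pair of parallel edges. A *standard link* has capacities $1$ and $\eta$. A *link of type $v$* has capacities

$$1+\theta\delta\lambda_v+\delta^2\mu_v\qquad\text{and}\qquad\eta-\delta\lambda_v .$$

Using two different capacities lets us prescribe the value and the slope of the cost of a link independently.

The graph $G$ has node set $U\cup\{s,t\}$ and consists of:

(a) for each $v\in U$, a standard link $sv$ and a link $vt$ of type $v$;

(b) for each arc $(v,v')\in A$, three new standard links $sv'$, $v'v$ and $vt$;

(c) $N-N_0$ standard links $st$;

(d) one edge $e^*=st$ of capacity $-h$.

The given path is $P^*=\{e^*\}$. Part (b) is an undirected form of the classical correspondence between closures and cuts (Picard, 1976).

Let $F_0(p)$ and $F_v(p)$ be the sums of $d_e(p)$ over a standard link and over a link of type $v$. For $S\subseteq U$, consider the cut with source side $S\cup\{s\}$. From (a) it contains the link of type $v$ if $v\in S$, and a standard link otherwise. From the three links of an arc in (b), it contains all three if the arc leaves $S$, and exactly one otherwise. It also contains (c) and (d).

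Thus, if $\nu(S)$ arcs leave $S$, the value of this cut at level $p$ in Lemma 1 is

$$\Phi_S(p)=\Psi_S(p)+2\nu(S)F_0(p),\tag{4}$$

where

$$\Psi_S(p)=|p+h|^r+(N-|S|)F_0(p)+\sum_{v\in S}F_v(p).$$

Let $\Phi_0=h^r+N(1+\eta\theta)$, which is an integer, and define the convex function

$$\psi_S(z)=\frac{\Psi_S(\delta z)-\Phi_0}{\kappa\delta^2}.$$

**Lemma 5.** *If $C$ is large enough, then $\delta L\le1$, $\kappa\delta^2L^2\le1$, and*

$$\big|\psi_S(z)-\big(z^2-2\beta(S)z+\alpha(S)\big)\big|\le\tfrac14\qquad\text{for all }S\subseteq U,\ |z|\le L.$$

**Proof:** In this proof the constants in $2^{O(k)}$ do not depend on $C$. Let $|z|\le L$. For large $C$ the two bases in

$$F_v(\delta z)=\big(1+\delta(\theta\lambda_v-z)+\delta^2\mu_v\big)^r+\big(\eta-\delta(\lambda_v+z)\big)^r$$

are within $\frac12$ of $1$ and $\eta$. By Taylor's theorem, up to an error of at most $\delta^32^{O(k)}$, the two powers equal

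$$1+r\delta(\theta\lambda_v-z)+\delta^2\big[r\mu_v+R(\theta\lambda_v-z)^2\big]$$

and

$$\eta\theta-r\theta\delta(\lambda_v+z)+\delta^2R(\theta/\eta)(\lambda_v+z)^2 .$$

The terms $r\theta\delta\lambda_v$ cancel. By (3), up to the same error, $F_v(\delta z)$ equals

$$1+\eta\theta-r(1+\theta)\delta z+\delta^2\big[R(1+\theta/\eta)z^2-2\kappa\beta_vz+\kappa\alpha_v\big].$$

The same holds for $F_0$ with $\alpha_v$ and $\beta_v$ replaced by $0$. Likewise $|h+\delta z|^r$ equals

$$h^r+rh^{r-1}\delta z+Rh^{r-2}\delta^2z^2$$

up to an error of at most $\delta^32^{O(k)}$.

Add the expansions of the $N+1$ terms of $\Psi_S$. The terms of first order in $\delta$ cancel by (2), and the coefficient of $\delta^2z^2$ is $\kappa$. Hence $\psi_S(z)$ differs from $z^2-2\beta(S)z+\alpha(S)$ by at most $\delta2^{O(k)}$. All three assertions follow for large $C$. □

We fix such a $C$. It remains to exclude distant levels and sets that are not closed.

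**Lemma 6.** $\displaystyle\Big|\frac{\mathrm{OPT}-\Phi_0}{\kappa\delta^2}-q^*\Big|\le\frac14.$

**Proof:** By Lemma 1 and (4), $(\mathrm{OPT}-\Phi_0)/(\kappa\delta^2)$ is the minimum over all $S\subseteq U$ and all real $z$ of

$$\psi_S(z)+\frac{2\nu(S)F_0(\delta z)}{\kappa\delta^2}.\tag{5}$$

For a closed set with $q(S)=q^*$ and for $z=\beta(S)$, Lemma 5 shows that (5) is at most $q^*+\frac14$. We show that (5) is always at least $q^*-\frac14$. Recall that $q^*\le0$.

Suppose first that $|z|\ge L$. Since $L-2|\beta(S)|\ge2+|\alpha(S)|$, Lemma 5 gives

$$\psi_S(\pm L)\ge\tfrac74+|\alpha(S)|+\alpha(S),\qquad\psi_S(0)\le\alpha(S)+\tfrac14 .$$

So $\psi_S(\pm L)>\psi_S(0)$, and convexity gives $\psi_S(z)\ge\frac74$.

Suppose next that $|z|\le L$ and $S$ is not closed. Then $\psi_S(z)\ge q(S)-\frac14\ge-L^2-\frac14$. Also $F_0(\delta z)\ge(\eta-1)^r\ge1$, so the second term of (5) is at least $2L^2$. Hence (5) is positive.

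Finally, if $|z|\le L$ and $S$ is closed, then $\psi_S(z)\ge q(S)-\frac14\ge q^*-\frac14$. □

By Lemmas 4 and 6, for every integer $\ell$,

$$\operatorname{ind}(H)\ge\ell\iff\mathrm{OPT}\le\Phi_0+\kappa\delta^2\big(\tfrac12-\gamma-\ell\big).$$

We now put the instance in standard form. Subdivide every edge other than $e^*$, giving both halves its capacity. The graph becomes simple, and the minimum $s$-$t$ cut value at each level is unchanged. Add $h+1$ to all capacities, which makes them positive and changes no cost. The capacities have a common denominator $Z=2^{O(k)}$. Multiplying them by $Z^\sigma$ makes them integers with $O(k)$ bits and multiplies all costs by the integer $Z^{\sigma+\rho}$.

This is a polynomial reduction from the independent set problem. For $r=2$ a cut is also a certificate, because its best level can be computed exactly as in Section 2.3. We have proved our main result.

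**Theorem 2.** *Fix a rational $r>1$. For the inverse maximum capacity path problem under the $l_r$ norm, it is NP-hard to decide whether $\mathrm{OPT}$ is at most a given rational number. This holds for simple undirected graphs with positive integer capacities given in binary, unit modification costs, no bounds, and a path $P^*$ consisting of one edge. For $r=2$ the decision problem is NP-complete.*

**Corollary 1.** *For every fixed rational $r>1$, the following problems are NP-hard under the unweighted $l_r$ norm without bounds:*

(i) *finding the least change of weights, with increases and decreases allowed, after which one prescribed edge belongs to a maximum (or minimum) sum spanning tree;*

(ii) *the inverse min-max arborescence problem with a given root.*

**Proof:** An edge $st$ belongs to a max-sum spanning tree if and only if no $s$-$t$ path consists of strictly heavier edges, that is, if and only if it is a maximum capacity path. This proves (i) for maximum trees, and negating the weights gives the minimum case.

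For (ii), take an instance from Theorem 2. Orient $e^*$ from $s$ to $t$ and replace every other edge by two opposite arcs. For each $v\ne s,t$ add a new arc $(t,v)$ of capacity $B=2\max w$. The new arcs and $e^*$ form an arborescence rooted at $s$, which we require to have maximum bottleneck capacity. Lemma 1 holds with the same proof, the cuts now being the sets of arcs that leave a proper node subset containing $s$.

If this subset omits $t$, the cut has the same value as in the path problem at each level $p\le B$, and no smaller value at higher levels. If the subset contains $t$, the cut contains a new arc. Its value is then at least

$$(p-w(e^*))_+^r+(B-p)_+^r\ge\Big(\frac{B-w(e^*)}2\Big)^r\ge(\max w-w(e^*))^r .$$

The last quantity is the cost of raising $e^*$ to $\max w$, which is feasible in the path problem. So the two optima are equal. Negating the capacities gives the min-max form. □

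### 3.3 Approximation under weighted $l_r$ norm with bound constraints

We return to general costs and bounds. By Lemma 1, infinite bounds may be replaced by $\max w-\min w$. By Theorem 4 of Yang and Zhang (2007), we can test feasibility and compute the least weighted $l_\infty$ deviation $\tau$ in strongly polynomial time. Comparing the norms gives $\tau^r\le\mathrm{OPT}\le m\tau^r$. If $\tau=0$ we return $w$. Otherwise we divide $c^+$ and $c^-$ by $\tau$, so that $1\le\mathrm{OPT}\le m$.

Let $\bar p=\min\{w(e)+b^+(e)\mid e\in P^*\}$. The function $u_{P^*}$ is continuous and non-decreasing for $p\le\bar p$, and it vanishes at $w(P^*)$. The minimum $s$-$t$ cut value $\Lambda(p)=\min_Kd_K(p)$ is non-increasing. We use the standard device of placing a grid on one of two competing costs.

For a rational $0<\varepsilon\le1$, put $y_0=0$ and $y_{j+1}=y_j+\varepsilon\max\{1,y_j\}$. The least $J$ with $y_J>m$ is $O(\varepsilon^{-1}\log m)$. For $j=1,\dots,J$, find a rational $p_j\le\bar p$ such that

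$$u_{P^*}(p_j)\le y_{j+1},\qquad\text{and}\qquad u_{P^*}(p_j)\ge y_j\ \text{ or }\ p_j=\bar p .$$

Since $y_{j+1}-y_j\ge\varepsilon$, bisection does this in polynomial time. One minimum cut computation with rounded capacities then gives an $s$-$t$ cut $K_j$ with $d_{K_j}(p_j)\le(1+\varepsilon)\Lambda(p_j)$.

**Lemma 7.** *Some pair $(p_j,K_j)$ has value at most $(1+4\varepsilon)\mathrm{OPT}$.*

**Proof:** Let $p^*$ be an optimal level, and let $j$ be the least index with $y_j>u_{P^*}(p^*)$. Then $1\le j\le J$ and $p_j\ge p^*$, so $\Lambda(p_j)\le\Lambda(p^*)$. From $y_{j-1}\le u_{P^*}(p^*)\le\mathrm{OPT}$ and $\mathrm{OPT}\ge1$ we get

$$y_j\le u_{P^*}(p^*)+\varepsilon\,\mathrm{OPT}\le2\,\mathrm{OPT},\qquad y_{j+1}\le u_{P^*}(p^*)+3\varepsilon\,\mathrm{OPT}.$$

The value of the pair is at most $y_{j+1}+(1+\varepsilon)\Lambda(p^*)\le(1+4\varepsilon)\mathrm{OPT}$. □

We evaluate each pair within a factor $1+\varepsilon$ and return the best one. Its cost is at most $(1+9\varepsilon)\mathrm{OPT}$, and rescaling $\varepsilon$ gives an approximation scheme.

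For a lower bound, consider the instances of Section 3.2 before the final scaling, which does not affect relative errors. By Lemmas 5 and 6 they have $\mathrm{OPT}\le2\Phi_0$. Put $\varepsilon_0=\kappa\delta^2/(16\Phi_0)$. Then $1/\varepsilon_0\le2^{C'k}$ for a constant $C'$ depending only on $r$. If a feasible vector has cost $\Gamma\le(1+\varepsilon_0)\mathrm{OPT}$, then

$$q^*-\tfrac14\le\frac{\Gamma-\Phi_0}{\kappa\delta^2}\le q^*+\tfrac38 .$$

So $O(k)$ bits of $\Gamma$ determine the integer $q^*$, and hence $\operatorname{ind}(H)$. Under the exponential time hypothesis there is $\zeta_0>0$ such that $\operatorname{ind}(H)$ cannot be computed in time $2^{\zeta_0k}k^{O(1)}$ (Impagliazzo et al., 2001). Taking $\zeta=\zeta_0/C'$, we obtain the following.

**Theorem 3.** *Fix a rational $r>1$. The inverse maximum capacity path problem under the weighted $l_r$ norm with bound constraints has a fully polynomial time approximation scheme. It uses one solution of the $l_\infty$ problem and $O(\varepsilon^{-1}\log m)$ minimum $s$-$t$ cut computations. Even under the restrictions of Theorem 2:*

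(i) *unless P = NP, no $(1+\varepsilon)$-approximation runs in time polynomial in the input size and $\log(1/\varepsilon)$;*

(ii) *under the exponential time hypothesis, there is $\zeta=\zeta(r)>0$ such that no $(1+\varepsilon)$-approximation runs in time $\varepsilon^{-\zeta}$ times a polynomial in the input size.*

## 4 Concluding remarks

Unless P = NP, the exponents $r=1$ and $r=\infty$ are the only ones among the rational $r\ge1$ and infinity for which the inverse maximum capacity path problem is polynomially solvable. At these two exponents there are few candidate levels, and the structure of the cuts plays little part. In between, the number of nearly minimum cuts matters. It is polynomial for the global cuts that arise from spanning trees, while the nearly minimum $s$-$t$ cuts can encode the closed sets of any digraph.

Two questions remain. We have not determined the best exponent of $1/\varepsilon$ in Theorem 3. Also, Lemma 2 finds a minimum cut for every level although only one level is needed, so the least squares tree problem may admit a much faster algorithm.
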